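# Near-Optimal Time Complexity of Parallel Optimization with Smooth Convex Losses and Reusable Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tyurin and Richtárik (2023) found the minimax time of smooth convex stochastic optimization with workers of fixed, unequal speeds. Their optimal method discards the work of slow machines. We ask how far this time can be reduced when the stochastic gradients come from smooth convex losses and a sample may be evaluated more than once.

We consider a Euclidean ball of unrestricted dimension and assume bounded variance at a minimizer. We prove a lower bound for all randomized algorithms that query inside the ball, with unlimited reuse of samples. A new method, which knows the speeds and evaluates each sample at most twice, matches this bound within a factor $O(\sqrt{\log K})$ for all speeds. Here $K$ is the iteration count of noiseless accelerated gradient descent. On an explicit two-speed cluster with large noise, the minimax time is $\Theta(K^2)$ with one gradient per sample, and $\Theta(K\log\log K)$ with two or more.

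## 1 Introduction

We study the problem
$$\min_{x\in Q}\Big\{f(x):=\mathbb E_{\xi\sim\mathcal D}[f(x;\xi)]\Big\},\qquad Q:=\{x\in\mathbb R^d:\|x\|\le R\},\tag{1}$$
where $f(\cdot;\xi)$ is the loss on a sample $\xi$. Let $f^*$ be the optimal value. An *$\varepsilon$-solution* is a random $\hat x\in Q$ with $\mathbb E f(\hat x)-f^*\le\varepsilon$. We use the fixed computation model (Mishchenko et al., 2022; Tyurin and Richtárik, 2023):

(i) $n$ workers sample from $\mathcal D$, run concurrently, and communicate at no cost;

(ii) one gradient takes worker $i$ exactly $\tau_i$ seconds, where $0<\tau_1\le\dots\le\tau_n$.

**Assumption 1.1.** Every loss $f(\cdot;\xi)$ is convex and $L$-smooth on $\mathbb R^d$, and $f$ is finite. At some solution $x^*$ of (1), $\mathbb E\|\nabla f(x^*;\xi)-\nabla f(x^*)\|^2\le\sigma^2$.

Least squares and logistic regression with bounded data are examples. Our bounds are written in terms of
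$$K:=\sqrt{\frac{LR^2}{\varepsilon}},\qquad S:=\frac{\sigma^2R^2}{\varepsilon^2},\qquad N(s):=\sum_{i=1}^n\Big\lfloor\frac{s}{\tau_i}\Big\rfloor,\qquad t(b):=\min\{s\ge0:N(s)\ge b\}.$$
Thus $t(b)$ is the time that idle workers need to produce $b$ gradients. We assume $K\ge32$ throughout.

### 1.1 Classical theory

With exact gradients, $\Theta(K)$ steps are necessary and sufficient (Nesterov, 2018). If the variance is at most $\sigma^2$ on all of $Q$, accelerated SGD needs $O(K)$ steps with batches of size $O(1+S/K)$ (Lan, 2012).

Woodworth and Srebro (2021) treat smooth convex losses with an unconstrained minimizer of norm at most $R$, and bound the variance only at that point. They show that batches of size $O(K+S/K)$ suffice and that $\Omega(K^2+S)$ samples are necessary.

### 1.2 Parallel optimization methods

**Accelerated Rennala SGD.** Tyurin and Richtárik (2023, Appendix B) collect each batch asynchronously and drop stale gradients. For smooth convex $f$ and uniformly bounded variance, this takes
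$$\Theta\Big(\min_{m\in[n]}\Big(\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}(mK+S)\Big)=\Theta\big(K\,t(1+S/K)\big)\tag{2}$$
seconds. They prove a matching lower bound for zero-respecting algorithms. Their oracle draws a new sample at each call, and its output need not be the gradient of a convex loss.

**Graph oracle bounds.** Woodworth et al. (2018) do assume convex losses, and they allow reuse. Their bounds depend only on the depth and size of the computation. Counting depth and samples in our setting gives
$$\Omega\big(K\tau_1+t(K^2+S)\big).\tag{3}$$
Even when $S\ge K^2$, the ratio of (2) to (3) can be of order $K$.

## 2 Problem and Contribution

We determine how much of this gap an algorithm can recover. Put $\kappa:=\lceil\log_2K\rceil$ and $\gamma_j:=t(4^j)/2^j$, and define
$$\Gamma:=\max_{0\le j\le\kappa}\gamma_j,\qquad \Lambda:=\Big(\sum_{j=0}^\kappa\gamma_j^2\Big)^{1/2},\qquad \Psi:=\sum_{r=0}^{\lceil\log_2\kappa\rceil}t\big(16^{1-2^r}S\big).$$
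Up to constants, $\Gamma$ equals $\max_{1\le m\le K^2}t(m)/\sqrt m$. Also $\Lambda\le\sqrt{\kappa+1}\,\Gamma$ and $\Psi\le(2+\log_2\kappa)\,t(S)$.

**Table 1.** Time to find an $\varepsilon$-solution, up to constants. The earlier bounds hold under the assumptions given in Section 1.

| Result | Gradients per sample | Time |
|---|---|---|
| Accelerated Rennala SGD | 1 | $K\,t(1+S/K)$ |
| Woodworth–Srebro method, asynchronous batches | 1 | $K\,t(K+S/K)$ |
| **Echelon SGD** (Theorem 5.3) | 2 | $K\Lambda+\Psi$ |
| Earlier lower bound (3) | any | $K\tau_1+t(K^2+S)$ |
| **Lower bound** (Theorem 4.1) | any | $K\Gamma+t(S)$ |
| **Lower bound** if $\sigma\ge LR$ (Theorem 4.2) | any | $t(K^2)\log\log K$ |
| **Lower bound** (Theorem 6.1) | 1 | $K\,t(S/K^5)$ |

All our results use Assumption 1.1 and the protocol of Section 3.

(i) **Lower bounds.** In Section 4, we show that every batch size between $1$ and $K^2$ imposes its own constraint on the time. A second construction shows that a factor $\log\log K$ is sometimes unavoidable.

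(ii) **Near-optimal method.** In Section 5, we match the lower bound within $O(\sqrt{\log K})$ for all speeds. The match is up to constants on several natural clusters, where the method is polynomially faster than (2).

(iii) **Reuse is necessary.** In Section 6, we give a cluster on which no algorithm with one gradient per sample improves on (2), while a second gradient saves a factor $\Theta(K/\log\log K)$.

## 3 Time Oracle Protocol with Sample Reuse

We extend the protocol of Tyurin and Richtárik (2023) by letting the algorithm name the sample.

> **Protocol 1.** Samples $\xi_1,\xi_2,\dots$ are drawn independently from $\mathcal D$ and hidden from the algorithm.
> 1. At any time $s$, the algorithm may give an idle worker $i$ a *job*, consisting of a point $x\in Q$ and an index $\ell$.
> 2. At time $s+\tau_i$, the worker returns $\nabla f(x;\xi_\ell)$ and becomes idle.
> 3. At a deadline $T$, the algorithm outputs $\hat x\in Q$.

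Each decision at time $s$ is a measurable function of a random seed and of the answers returned by time $s$. The algorithm knows $L,R,\sigma,\varepsilon,d$ and all $\tau_i$.

**Definition 3.1.** Let $q\in\{1,2,\infty\}$. A deadline $T$ is *$q$-feasible* if, for every $d$, some algorithm that uses each index at most $q$ times outputs an $\varepsilon$-solution of every $d$-dimensional problem satisfying Assumption 1.1. Let $\mathfrak m_q$ be the infimum of the $q$-feasible deadlines.

Clearly $\mathfrak m_\infty\le\mathfrak m_2\le\mathfrak m_1$. We will use two facts.

**(F1)** Since $N(s+s')\ge N(s)+N(s')$, we have $t(a+b)\le t(a)+t(b)$. In particular, $\gamma_{j+1}\le2\gamma_j$.

**(F2)** For $b>0$, fewer than $b$ jobs both start and return in a window $[s,s+t(b))$.

## 4 Lower Bounds for Parallel Optimization Methods

Below, $c$ denotes a positive universal constant.

**Theorem 4.1.** *Under Assumption 1.1 and Protocol 1, for all worker times and all $\sigma\ge0$,*
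$$\mathfrak m_\infty\ge c\,\big(K\Gamma+t(S)\big).$$
*If $S\ge K^2$, this remains true when the variance must be at most $\sigma^2$ on all of $Q$.*

The terms $j=0$ and $j=\kappa$ of $\Gamma$, together with $t(S)$, recover (3). The intermediate terms come from a chain in which each link appears in about one sample out of $m$. Since each loss must be $L$-smooth, the chain can have about $K/\sqrt m$ links. They must be found in order, and each costs about $t(m)$ seconds. All losses in this construction share a minimizer.

One might expect Theorem 4.1 to be tight up to a constant for all speeds. The next result shows that it is not (see Corollary 6.2).

**Theorem 4.2.** *Under Assumption 1.1 and Protocol 1, if $\sigma\ge LR$, then for all worker times*
$$\mathfrak m_\infty\ge c\,t(K^2)\log\log K.$$

Here the gradient at the origin is known exactly. It is a sum of hidden directions with rapidly decreasing weights. To see the next direction, the algorithm must estimate the current one accurately enough to subtract it. This takes $K^2$ samples, which cannot be requested in advance.

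### 4.1 Related work

Our first construction combines three known devices. These are the chain of Nesterov (2018), the flat region that Woodworth and Srebro (2016) use against randomized algorithms, and the random progress of Arjevani et al. (2023). The conversion of random progress into time follows Tyurin and Richtárik (2023). In those last two works, only the next undiscovered coordinate is noisy. We switch whole links on and off, which keeps every loss smooth and convex.

Variance reduction with unequal speeds has been studied for nonconvex finite sums (Tyurin et al., 2024). Tovmasyan et al. (2026) study nonconvex mean-squared smooth problems, also with two gradients per sample. Their upper and lower bounds do not match in general. Neither work gives accelerated convex bounds.

Woodworth et al. (2018) use SVRG to benefit from reuse under intermittent communication, and they ask whether reuse is necessary there. Section 6 proves such a separation in the fixed computation model.

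## 5 Near-Optimal Method

Echelon SGD writes the current gradient as a telescoping sum over the lags $1,2,4,\dots$. The difference at level $j$ involves only iterates that are at least $2^j$ steps old, so slow workers have time to compute it. Every step uses its own samples, so the noise is a martingale. The iterates are also pulled toward the past at the same lags, and these pulls pay for the variance of all levels.

The ingredients come from earlier work:

- control variates from SVRG (Johnson and Zhang, 2013), and their nesting from Zhou et al. (2020);
- the pull toward a reference point from Katyusha (Allen-Zhu, 2017);
- acceleration by averaging and optimism from Cutkosky (2019) and Joulani et al. (2020).

Doubly exponential progress over epochs also appears in Song et al. (2020).

> **Method 2.** $\mathrm{Epoch}(y,g^0,\Delta,J)$, with batch sizes $b_0,\dots,b_{J-1}$.
> 1. Set $H=2^J$ and $\eta=R/(5\sqrt{L\Delta})$. Set $w_0=10\eta L$ and $w_j=2\eta L/b_j$ for $1\le j<J$.
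> 2. Set $z^0=0$, and $x^k=y$ for all $k\le0$.
> 3. For $k=1,\dots,H$:
>    - for each $j<J$, let $d_j^k$ be the average of $\nabla f(x^{k-2^j};\xi)-\nabla f(x^{k-2^{j+1}};\xi)$ over $b_j$ new samples;
>    - $g^k=g^0+2d_0^k+\sum_{1\le j<J}d_j^k$;
>    - $z^k=\operatorname{proj}_Q(z^{k-1}-\eta g^k)$;
>    - $x^k=\big(z^k+\sum_jw_jx^{k-2^j}\big)\big/\big(1+\sum_jw_j\big)$.
> 4. Return $\bar x=\frac1H\sum_{k=1}^Hx^k$.

For the outer loop, define
$$\Delta_r:=4^{\,r+2^r-1}\varepsilon,\qquad B_r:=\big\lceil32S(\varepsilon/\Delta_r)^2+1024K^2/4^r\big\rceil,\qquad\bar r:=\min\{r\ge0:\Delta_r\ge LR^2\}.$$

> **Method 3.** Echelon SGD.
> 1. Average $B_{\bar r}$ new stochastic gradients at $0$ to get $g$. Choose $y\in\arg\min_{x\in Q}\langle g,x\rangle$.
> 2. For $r=\bar r-1,\dots,0$: average $B_r$ new stochastic gradients at $y$ to get $g^0$, and set $y\leftarrow\mathrm{Epoch}(y,g^0,\Delta_{r+1},\kappa+6-r)$.
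> 3. Output $y$.

### 5.1 Analysis of Echelon SGD

The guarantee for one epoch does not involve the worker times.

**Theorem 5.1.** *Let Assumption 1.1 hold, and let $\sum_{j<J}2^j/b_j\le1$. Suppose that $y\in Q$ and $g^0$ satisfy $\mathbb Ef(y)-f^*\le\Delta$ and $\mathbb E\|g^0-\nabla f(y)\|^2\le v$. Then Method 2 gives*
$$\mathbb Ef(\bar x)-f^*\le\frac{5R\sqrt{L\Delta}}{2^J}+2R\sqrt v.$$

Next we assign workers to levels.

**Lemma 5.2.** *For $J\ge1$, let $\theta:=64\big(\sum_{j=0}^{J+3}\gamma_j^2\big)^{1/2}$. There are positive integers $b_0,\dots,b_{J-1}$ with $\sum_j2^j/b_j\le1$ for which the workers can run Method 2 at one iteration per $\theta$ seconds.*

**Theorem 5.3.** *Let Assumption 1.1 hold, and take the batch sizes of Lemma 5.2 for $J=\kappa+6$. Then Echelon SGD follows Protocol 1, uses each sample at most twice, and finds an $\varepsilon$-solution in $O(K\Lambda+\Psi)$ seconds.*

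Together with Theorem 4.1, this gives, for all worker times,
$$c\,\big(K\Gamma+t(S)\big)\le\mathfrak m_\infty\le\mathfrak m_2=O\Big(K\Gamma\sqrt{\log K}+t(S)\log\log K\Big).$$
In particular, using a sample more than twice saves at most a factor $O(\sqrt{\log K})$.

### 5.2 Discussion

Accelerated Rennala SGD needs about $S/K$ gradients to start and return within one step. Echelon SGD needs about $4^j$ gradients within $2^j$ steps, up to a logarithm, and $O(\log\log K)$ large batches. This lets it use workers that are much slower than one step.

**Corollary 5.4.** *The following hold for both $\mathfrak m_2$ and $\mathfrak m_\infty$.*

*(a) Let $\tau_i=i^\alpha$ with fixed $\alpha\in(0,1)$, $S\ge K^2$ and $n\ge4S$. For $\alpha\ne1/2$, the minimax time is $\Theta(K+S^\alpha)$, with constants depending on $\alpha$. For $\alpha=1/2$, it is $\Omega(\sqrt S)$ and $O(\sqrt S+K\sqrt{\log K})$. In both cases, (2) equals $\Theta(K^{1-\alpha}S^\alpha)$.*

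*(b) Let $K$ be an integer and $S=K^2$. Take one worker with time $1$ and $4K^2$ workers with time $K$. The minimax time is $\Theta(K^{3/2})$, whereas (2) is of order $K^2$ and (3) is of order $K$.*

The case $\tau_i=\sqrt i$ is the one that Tyurin and Richtárik (2023, Appendix M) use to separate their bound from the graph oracle bound. In the setting of (a), the bound (3) is tight for these speeds once $S\ge K^2\log K$, and it is smaller than (2) by a factor $\Theta(\sqrt K)$.

## 6 One Gradient per Sample

We have changed the original model in two ways: the losses are smooth and convex, and samples can be reused. The first change alone does not give the speedup in general.

**Theorem 6.1.** *Under Assumption 1.1 and Protocol 1, for all worker times, $\mathfrak m_1\ge c\,K\,t(S/K^5)$. This holds even when the gradient noise is additive, isotropic and Gaussian.*

**Corollary 6.2.** *Let $K$ be an integer and $S\ge K^7$. Take $K$ workers with time $1$ and $\lceil S\rceil$ workers with time $K$. Then*
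$$\mathfrak m_1=\Theta(K^2),\qquad\mathfrak m_2=\Theta(K\log\log K),\qquad\mathfrak m_\infty=\Theta(K\log\log K).$$

On this cluster $K\Lambda+t(S)=\Theta(K)$. Hence no method can replace $\Psi$ by $t(S)$ in Theorem 5.3.

## 7 Future Work

A gap of $O(\sqrt{\log K})$ remains for some speeds, including $\tau_i=\sqrt i$ with $S=K^2$. We have not determined $\mathfrak m_1$ in general, and we do not claim that the exponent $5$ in Theorem 6.1 is sharp. Echelon SGD uses the worker times and stores past iterates, and it would be useful to remove both requirements.

## A Proofs of the Lower Bounds

Fix an algorithm and a deadline $T$. We draw the problem at random and show that the average error exceeds $\varepsilon$. Some fixed problem then has the same property.

Only jobs that return by time $T$ matter. We count the output as one more query, so there are at most $N(T)+1$ queries. This number does not depend on $d$, so we may take union bounds over the queries as $d\to\infty$.

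We will run the algorithm against a *truncated oracle*, which omits some terms of the loss. Suppose that the omitted terms have zero gradient at every query of this run. Then, by induction over the return times, the truncated run and the true run coincide.

### A.1 The "worst case" function

For $h>0$, let
$$\phi(v):=\begin{cases}0,&v\le h,\\(v-h)^2/(2h),&h\le v\le2h,\\v-3h/2,&v\ge2h.\end{cases}$$
This function is convex, nondecreasing, $1$-Lipschitz and $(1/h)$-smooth.

Fix $k\ge1$ and $p\in(0,1]$, and set $h=R/(4k^{3/2})$ and $a=2\varepsilon/(pkh)$. Let $u_1,\dots,u_k$ be independent and uniform on the unit sphere of $\mathbb R^d$. For $x=(x_1,\dots,x_k)\in\mathbb R^{kd}$, put $y_r=\langle u_r,x_r\rangle$ and $y_0=R/\sqrt k=4kh$. Define
$$F(x;\xi):=a\sum_{r=1}^k\xi^{(r)}\phi(y_{r-1}-y_r),\qquad F(x):=\mathbb E_\xi F(x;\xi),$$
where the *coins* $\xi^{(r)}$ are independent Bernoulli$(p)$ variables. We call the $r$-th summand *link $r$*.

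**Lemma A.1.** *Let $L':=128k^2L/(pK^2)$.*

1. *Every $F(\cdot;\xi)$ is convex and $L'$-smooth, and the gradient variance is at most $L'\varepsilon$ everywhere.*
2. *All losses attain their minimum value $0$ at a common point of $Q$.*
3. *If $|y_r|\le h/2$ for all $r\ge q$, then every link $r>q$ has zero gradient at $x$.*
4. *If $y_k\le h/2$, then $F(x)\ge4\varepsilon$.*
5. *If $x\in Q$ is independent of $u_r$, then $\mathbb P(|y_r|>h/2)\le2e^{-d/(128k^3)}$.*

*Proof.* The affine map $x\mapsto(y_{r-1}-y_r)_r$ is $2$-Lipschitz, so the smoothness constant is at most $4a/h=L'$. The links are independent, and each has gradient norm at most $\sqrt2a$. So the variance is at most $2pka^2=L'\varepsilon$.

For item 2, take $x_r=y_0u_r$ for all $r$. Item 3 holds because $\phi'=0$ on $(-\infty,h]$. For item 4, Jensen's inequality gives
$$F(x)\ge apk\,\phi\big((y_0-y_k)/k\big)\ge apk\,\phi(7h/2)=4\varepsilon.$$
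Item 5 is the spherical cap bound $\mathbb P(|\langle u,w\rangle|>\delta)\le2e^{-d\delta^2/2}$ for $\|w\|\le1$, with $\delta=h/(2R)$. ∎

### A.2 Proof of Theorem 4.1

**(Step 1: the losses.)** Let $m=4^j$ with $0\le j\le j_0:=\max\{0,\kappa-6\}$. Then $32\sqrt m\le K$. Use the losses $F(\cdot;\xi)$ with
$$p=\frac1{8m},\qquad k=\Big\lfloor\frac K{32\sqrt m}\Big\rfloor\ge\frac K{64\sqrt m}.$$
We have $L'\le L$. By Lemma A.1, Assumption 1.1 holds for every $\sigma\ge0$. The variance is at most $L\varepsilon$ everywhere, and $L\varepsilon\le\sigma^2$ when $S\ge K^2$.

**(Step 2: the truncated oracle.)** Keep a counter that starts at $1$, and let $T_0=0$. A job started while the counter equals $q$ is answered using only the links $r\le q$. For $q\le k$, the counter moves to $q+1$ at the first time $T_q$ at which such a job returns with its $q$-th coin equal to $1$.

No answer returned before $T_r$ contains a link with index at least $r$. So the run before $T_r$ is determined by the seed, the coins and $u_1,\dots,u_{r-1}$. Apply Lemma A.1(5) to each query multiplied by the indicator that it is made before $T_r$. For large $d$, with probability at least $3/4$,
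$$\text{for all }r,\text{ every query made before }T_r\text{ has }|y_r|\le h/2.\tag{4}$$
On this event, the truncated and true runs coincide, by Lemma A.1(3).

**(Step 3: analysis of the protocol.)** Call $q$ *short* if $T_{q-1}<\infty$ and $T_q<T_{q-1}+t(m)$.

Consider the truncated run in which all coins of link $q$ are replaced by zeros. It is independent of those coins, and it agrees with the original truncated run before $T_q$. By (F2), fewer than $m$ of its jobs start and return in $[T_{q-1},T_{q-1}+t(m))$. If $q$ is short, one of these jobs uses a sample whose original $q$-th coin is $1$. Therefore $\mathbb P(q\text{ is short})\le mp=1/8$.

By Markov's inequality, with probability at least $3/4$, at most $k/2$ indices are short. In that case $T_k\ge k\,t(m)/2$.

Let $T<k\,t(m)/2$. With probability at least $1/2$, both (4) and $T<T_k$ hold, and then $F(\hat x)\ge4\varepsilon$. The expected error is thus at least $2\varepsilon$. It follows that $\mathfrak m_\infty\ge K\gamma_j/128$ for all $j\le j_0$. For $j_0<j\le\kappa$, (F1) gives $\gamma_j\le64\gamma_{j_0}$. Hence $\mathfrak m_\infty\ge2^{-13}K\Gamma$.

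**(Step 4: the statistical term.)** This is the standard two-hypothesis argument. Assume $\sigma>0$. In dimension one, let $f(x;\xi)=\xi x$ with $\xi\sim\mathcal N(\pm\mu,\sigma^2)$, where $\mu=4\varepsilon/R$ and the sign is uniform.

If $T<t(S/256)$, the run can be simulated from fewer than $S/256$ independent samples. The Kullback–Leibler divergence between the two cases is then at most $(S/256)\cdot2\mu^2/\sigma^2=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. The average error is
$$\mu R+\tfrac\mu2\big(\mathbb E_+\hat x-\mathbb E_-\hat x\big)\ge\tfrac34\mu R=3\varepsilon.$$
So $\mathfrak m_\infty\ge t(S/256)\ge t(S)/256$. Averaging the two lower bounds proves the theorem. ∎

### A.3 Proof of Theorem 4.2

For $K<2^{19}$, the claim follows from Theorem 4.1, because $t(K^2)\le2K\Gamma$. Assume $K\ge2^{19}$, and let $k$ be the largest integer with $(2^{16}k^3)^{2^{k-1}}\le K^2$. Then $k\ge2$ and $k=\Omega(\log\log K)$. It suffices to show that $\mathfrak m_\infty\ge(k-1)\,t(K^2)$.

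**(Step 1: the losses.)** Use $\phi$ with $h=R/(4\sqrt k)$. For $r\in[k]$, set
$$E_r=\frac{(2^{16}k^3)^{2^{k-r}}}{2^{14}k^3},\qquad c_r=\frac{\varepsilon E_r}h,\qquad\nu_r^2=\frac{K^2}{64k^2E_r}.$$
The sequence $E_r$ is decreasing, and
$$E_k=4,\qquad E_{r+1}^2/E_r=2^{-14}k^{-3},\qquad\nu_r\ge1.$$

Draw $u_1,\dots,u_k$ independently from $\mathcal N(0,I/d)$ in $\mathbb R^d$, and put $b=\sum_rc_ru_r$. A sample $\xi$ consists of independent vectors $\zeta_1,\dots,\zeta_k\sim\mathcal N(0,I/d)$. With $v_r=u_r+\nu_r\zeta_r$, define
$$f(x;\xi)=\sum_{r=1}^kc_r\,\mathbf 1\{\|v_r\|\le2\nu_r\}\,\phi(\langle v_r,x\rangle)-\langle b,x\rangle.$$
The $r$-th summand is convex, with smoothness constant at most $4c_r\nu_r^2/h=L/k$. The gradient of the sum over $r$ vanishes at $0$, so its norm on $Q$ is at most $LR\le\sigma$. Assumption 1.1 therefore holds for every realization of the $u_r$.

**(Step 2: the last direction must be found.)** Let $d\to\infty$ with all other parameters fixed. The Gram matrix of the $u_r$ tends to the identity, and $\|v_r\|^2\to1+\nu_r^2<4\nu_r^2$, both in probability. Also $\mathbb E|\langle\zeta_r,x\rangle|\le R/\sqrt d$ for every fixed $x\in Q$. Since $\phi$ is $1$-Lipschitz,
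$$f(x)=\sum_rc_r\big[\phi(\langle u_r,x\rangle)-\langle u_r,x\rangle\big]+o(1)$$
uniformly on $Q$, with probability $1-o(1)$.

We have $\phi(v)-v\ge-3h/2$, with equality for $v\ge2h$. With probability $1-o(1)$, the point $3h\sum_ru_r$ lies in $Q$ and gives equality in every term. For $v\le h/2$, we have $\phi(v)-v\ge-h/2$. Hence, for $x\in Q$,
$$\langle u_k,x\rangle\le h/2\quad\Longrightarrow\quad f(x)-f^*\ge c_kh-o(1)=4\varepsilon-o(1).\tag{5}$$

**(Step 3: analysis of the protocol.)** Let $T<(k-1)\,t(K^2)$. Call $[(r-1)t(K^2),\,r\,t(K^2))$ *phase $r$*. The truncated oracle answers a job started in phase $r$ using the linear term and the first $r$ summands.

Fix $r<q\le k$ and a query $(x,\ell)$. Replace $x$ by $0$ if the query is not made in phase $r$. We claim that, with probability $1-o(1)$,
$$|\langle u_q,x\rangle|\le h/2\qquad\text{and}\qquad|\nu_q\langle\zeta_{\ell,q},x\rangle|\le h/2,\tag{6}$$
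where $\zeta_{\ell,q}$ is the $q$-th vector of sample $\ell$. For the output, only the first inequality is needed. The second holds because no answer so far depends on the $q$-th vector of any sample.

For the first inequality, put $m=\lceil K^2\rceil$. By (F2), the answers returned before the end of phase $r$ involve the vectors $v_r$ of at most $m$ samples. The noise vectors are i.i.d., so we may generate them in order of first appearance. That is, we take these $v_r$ from a list $w_i=u_r+\nu_r\zeta_i'$, $i\in[m]$, with independent $\zeta_i'\sim\mathcal N(0,I/d)$.

Let $\alpha=c_q/c_r$. Then $x$ is a function of the following data:

- the seed, all $u_{r'}$ with $r'\notin\{r,q\}$, and all $\zeta_{\ell',r'}$ with $r'<r$;
- the list $w=(w_1,\dots,w_m)$;
- the vector $u_r+\alpha u_q$, which together with the first item determines $b$.

Write $u_r=\mathbb E[u_r\mid w]+e$. By Gaussian conditioning, $e\sim\mathcal N(0,\rho I/d)$ is independent of $w$ and $u_q$, where
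$$1/\rho=1+m/\nu_r^2\le129k^2E_r.$$
The data are therefore equivalent to $\alpha u_q+e$, together with variables independent of $(u_q,e)$. Given the data, $u_q$ is Gaussian with covariance at most $I/d$ and mean
$$\mu=\frac{\alpha(\alpha u_q+e)}{\alpha^2+\rho}.$$
In probability,
$$\|\mu\|^2\to\frac{\alpha^2}{\alpha^2+\rho}\le\frac{\alpha^2}\rho\le129k^2\frac{E_{r+1}^2}{E_r}=\frac{129}{2^{14}k}<\frac1{64k}=\frac{h^2}{4R^2}.$$
The conditional variance of $\langle u_q-\mu,x\rangle$ is at most $R^2/d$. This proves (6).

By a union bound, (6) holds for all queries and all $r<q$ with probability $1-o(1)$. On this event the omitted summands have zero gradient, so the two runs coincide. The output is made in a phase $r\le k-1$, so (5) applies to it. The expected error is at least $4\varepsilon-o(1)>\varepsilon$. ∎

### A.4 Proof of Theorem 6.1

**(Step 1: the losses.)** Assume $\sigma>0$. Take $F$ from Section A.1 with $p=1$ and $k=\lfloor K/32\rfloor$, so that $L'\le L$. Let
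$$f(x;\xi)=F(x)+\langle\xi,x\rangle,\qquad\xi\sim\mathcal N(0,\beta I_{kd}),\qquad\beta=\sigma^2/(kd).$$
Assumption 1.1 holds. Each index is used at most once, so each answer carries new noise.

**(Step 2: analysis of the protocol.)** Put $m=S/K^5$, and let $T<k\,t(m)$. Phase $r$ is the window $[(r-1)t(m),\,r\,t(m))$. The truncated oracle answers a job started in phase $r$ using the noise and links $1,\dots,r$.

Fix a query $x$, replaced by $0$ if it is not made in phase $r$. For $q>r$, it is independent of $u_q$, so Lemma A.1(5) gives $|y_q|\le h/2$ with probability $1-o(1)$.

For $q=r$, compare with a reference run that also omits link $r$, and denote its law by $\mathbb P_0$. Under $\mathbb P_0$, the query is independent of $u_r$. Condition on the seed and on $u_1,\dots,u_k$. Let $Z$ be the likelihood ratio, with respect to $\mathbb P_0$, of the answers returned before the end of phase $r$.

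Given the preceding answers, the two Gaussian laws of the $i$-th answer differ by a shift $s_i$. This shift satisfies $\|s_i\|^2\le2a^2=128k\varepsilon^2/R^2$. By (F2), fewer than $m$ shifts are nonzero on any history.

The variable $Z^2\exp(-\sum_i\|s_i\|^2/\beta)$ is the likelihood ratio for the shifts $2s_i$, so its mean under $\mathbb P_0$ is $1$. Therefore
$$\mathbb E_0Z^2\le\exp(128mk^2d/S)\le\exp\big(d/(256k^3)\big).$$
By the Cauchy–Schwarz inequality and Lemma A.1(5),
$$\mathbb P(|y_r|>h/2)\le\sqrt{\mathbb E_0Z^2\cdot\mathbb P_0(|y_r|>h/2)}\le\sqrt2\,e^{-d/(512k^3)}.$$

By a union bound and Lemma A.1(3)–(4), with probability $1-o(1)$ the two runs coincide and $F(\hat x)\ge4\varepsilon$. Hence $\mathfrak m_1\ge k\,t(m)\ge K\,t(S/K^5)/64$. ∎

## B Proofs for Echelon SGD

Let $D(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Every convex $L$-smooth function $g$ on $\mathbb R^d$ satisfies
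$$\|\nabla g(x)-\nabla g(y)\|^2\le2L\big(g(y)-g(x)-\langle\nabla g(x),y-x\rangle\big)$$
(Nesterov, 2018, Theorem 2.1.5). Averaging this over the losses gives
$$\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le2L\,D(y,x).\tag{7}$$

### B.1 Proof of Theorem 5.1

All $x^k$ and $z^k$ lie in $Q$. Define
$$\mathcal R:=\mathbb E\sum_{k=1}^H\langle\nabla f(x^k),z^k-x^*\rangle,\qquad D_j:=\mathbb E\sum_{k=1}^HD(x^{k-2^j},x^k).$$

**(Step 1: a lower bound on $\mathcal R$.)** The update of $x^k$ says that $z^k-x^k=\sum_jw_j(x^k-x^{k-2^j})$. By convexity and the definition of $D$,
$$\langle\nabla f(x^k),z^k-x^*\rangle\ge f(x^k)-f^*+\sum_jw_j\Big[f(x^k)-f(x^{k-2^j})+D(x^{k-2^j},x^k)\Big].$$
For each $j$, the function values telescope:
$$\sum_{k=1}^H\big[f(x^k)-f(x^{k-2^j})\big]=\sum_{k=H-2^j+1}^Hf(x^k)-2^jf(y)\ge-2^j\big(f(y)-f^*\big).$$
Moreover, $\sum_j2^jw_j\le12\eta L$. Jensen's inequality now gives
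$$\mathcal R\ge H\big(\mathbb Ef(\bar x)-f^*\big)-12\eta L\Delta+\sum_jw_jD_j.\tag{8}$$

**(Step 2: the estimator.)** Let $\mathcal G^{k-1}$ be generated by $y$, $g^0$ and the samples of iterations $1,\dots,k-1$. The samples of iteration $k$ are independent of $\mathcal G^{k-1}$.

Put $e=g^0-\nabla f(y)$ and $\delta^k=\nabla f(x^k)-\nabla f(x^{k-1})$, so that $\delta^0=0$. Since $x^{k-2^J}=y$ for $k\le H$, the levels telescope to
$$\mathbb E[g^k\mid\mathcal G^{k-1}]=e+\nabla f(x^{k-1})+\delta^{k-1}.$$
With $\omega^k:=g^k-\mathbb E[g^k\mid\mathcal G^{k-1}]$, this reads
$$\nabla f(x^k)=g^k+(\delta^k-\delta^{k-1})-\omega^k-e.\tag{9}$$
The levels are conditionally independent. By (7),
$$\sum_k\mathbb E\|\omega^k\|^2\le2L\Big(\frac{4D_0}{b_0}+\sum_{j\ge1}\frac{D_j}{b_j}\Big),\qquad\sum_k\mathbb E\|\delta^k\|^2\le2LD_0.$$
By the choice of the weights $w_j$,
$$\eta\sum_k\mathbb E\big(\|\omega^k\|^2+\|\delta^k\|^2\big)\le\sum_jw_jD_j.\tag{10}$$

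**(Step 3: an upper bound on $\mathcal R$.)** Let $V=\|z^H-x^*\|^2+\sum_k\|z^k-z^{k-1}\|^2$. We bound the four terms of (9) in turn.

The optimality condition of the projection gives
$$2\eta\langle g^k,z^k-x^*\rangle\le\|z^{k-1}-x^*\|^2-\|z^k-x^*\|^2-\|z^k-z^{k-1}\|^2.$$
Hence $\sum_k\langle g^k,z^k-x^*\rangle\le(R^2-V)/(2\eta)$.

Summation by parts and Young's inequality give
$$\sum_k\langle\delta^k-\delta^{k-1},z^k-x^*\rangle=\sum_{k<H}\langle\delta^k,z^k-z^{k+1}\rangle+\langle\delta^H,z^H-x^*\rangle\le\eta\sum_k\|\delta^k\|^2+\frac V{4\eta}.$$

Since $z^{k-1}$ is $\mathcal G^{k-1}$-measurable,
$$-\mathbb E\sum_k\langle\omega^k,z^k-x^*\rangle=\mathbb E\sum_k\langle\omega^k,z^{k-1}-z^k\rangle\le\eta\sum_k\mathbb E\|\omega^k\|^2+\frac{\mathbb EV}{4\eta}.$$

Finally, $-\mathbb E\sum_k\langle e,z^k-x^*\rangle\le2RH\sqrt v$.

When we add these four bounds, the terms with $V$ cancel. By (10),
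$$\mathcal R\le\frac{R^2}{2\eta}+\sum_jw_jD_j+2RH\sqrt v.$$
Comparing with (8), we obtain
$$H\big(\mathbb Ef(\bar x)-f^*\big)\le\frac{R^2}{2\eta}+12\eta L\Delta+2RH\sqrt v.$$
The first two terms on the right sum to $4.9R\sqrt{L\Delta}$. ∎

### B.2 Proof of Lemma 5.2

For $0\le j<J$, put $s_j=2^{j-1}\theta$ and $N_j=N(s_j)$. Since $\gamma_0=\tau_1$, we have $N_j\ge1$.

**(Step 1: capacity.)** We show that
$$\sum_{j<J}4^j/N_j\le1/96.\tag{11}$$
Fix $1\le l\le J+3$, and consider the indices $j$ with $4^{l-1}\le N_j<4^l$. They satisfy $s_j<t(4^l)$, so their values $s_j^2$ sum to at most $\frac43t(4^l)^2$. Since $4^j=4s_j^2/\theta^2$, they contribute at most $\frac{64}3\gamma_l^2/\theta^2$ to (11). The total over $l$ is at most $1/192$. The remaining indices have $N_j\ge4^{J+3}$, and they also contribute at most $1/192$.

**(Step 2: channels.)** Call $\theta$ seconds a *tick*, and call two gradients on one sample a *pair*. A *channel of latency $2^l$* accepts one pair at every tick and returns it within $2^l$ ticks. We form channels in two ways.

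- A worker with $2\tau_i\le\theta$ provides $\lfloor\theta/(2\tau_i)\rfloor$ channels of latency $1$.
- For $l\ge1$, let $n_l$ be the number of workers with $2^{l-1}\theta<2\tau_i\le2^l\theta$. A team of $2^l$ such workers, taking turns, is a channel of latency $2^l$. This gives $\lfloor n_l/2^l\rfloor$ channels.

Let $C_j$ be the number of channels of latency at most $2^j$. A worker of the first kind contributes at most $2^{j+1}\lfloor\theta/(2\tau_i)\rfloor$ to $N_j$. Class $l\le j$ contributes at most $2^{j+1}n_l/2^l$, and slower workers contribute nothing. Thus $N_j\le2^{j+1}(C_j+j)$.

Put $a_j=N_j/2^{j+2}$. By (11), $a_j\ge24\cdot2^j\ge j$. Therefore $C_j\ge2a_j-j\ge a_j$.

**(Step 3: batch sizes.)** Define
$$b_j:=\Big\lfloor\tfrac13\min_{j\le l<J}(2/3)^{l-j}a_l\Big\rfloor.$$
The number inside the floor is at least $8$, so rounding loses at most a factor $2$. By (11),
$$\sum_j\frac{2^j}{b_j}\le6\sum_l\frac{2^l}{a_l}\sum_{j\le l}\Big(\frac34\Big)^{l-j}\le96\sum_l\frac{4^l}{N_l}\le1.$$
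Also,
$$\sum_{l\le j}b_l\le\tfrac13a_j\sum_{l\le j}(2/3)^{j-l}\le a_j\le C_j.$$
So, in increasing order of $j$, we can give level $j$ its own $b_j$ channels of latency at most $2^j$.

Iteration $k$ is performed at tick $k$. Its level-$j$ pairs are submitted at tick $k-2^j$, when both points are known, and they return by tick $k$. If $k-2^j\le0$, then $d_j^k=0$ and nothing is submitted. All workers are idle at the end of the epoch. ∎

### B.3 Proof of Theorem 5.3

We have $\Delta_0=\varepsilon$ and $\bar r\le\lceil\log_2\kappa\rceil\le\kappa$. The definition of $\Delta_r$ also gives
$$R\sqrt{L\Delta_{r+1}}=2^{2-r}K\Delta_r.\tag{12}$$

**(Step 1: accuracy.)** By (7), the gradient variance at $y\in Q$ is at most $2\sigma^2+4L\,D(y,x^*)$. Optimality of $x^*$ gives $D(y,x^*)\le f(y)-f^*$, and smoothness gives $D(0,x^*)\le LR^2/2$.

Consider the first line of Method 3. Since $1024K^2/4^{\bar r}\ge32$ and $LR^2\le\Delta_{\bar r}$,
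$$\mathbb E\|g-\nabla f(0)\|^2\le\frac{2\sigma^2+2L^2R^2}{B_{\bar r}}\le\frac{\Delta_{\bar r}^2}{16R^2}.$$
By smoothness, convexity and the choice of $y$,
$$f(y)-f^*\le\langle\nabla f(0),y-x^*\rangle+\frac{LR^2}2\le2R\|g-\nabla f(0)\|+\frac{LR^2}2.$$
Hence $\mathbb Ef(y)-f^*\le\Delta_{\bar r}$.

Now suppose that epoch $r$ starts with expected error at most $\Delta_{r+1}$. By (12) and the definition of $B_r$,
$$\mathbb E\|g^0-\nabla f(y)\|^2\le\frac{2\sigma^2+4L\Delta_{r+1}}{B_r}\le\frac{\Delta_r^2}{16R^2}.$$
By Theorem 5.1 and (12), the expected error after the epoch is at most
$$\frac{5\cdot2^{2-r}K\Delta_r}{2^{\kappa+6-r}}+\frac{\Delta_r}2\le\Delta_r.$$
By induction, the output is an $\varepsilon$-solution.

**(Step 2: time.)** Each epoch uses the lowest levels of the schedule built for $J=\kappa+6$. By (F1), that schedule has $\theta=O(\Lambda)$. There are at most $2^{\kappa+7}\le256K$ iterations in total, so the epochs take $O(K\Lambda)$ seconds.

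Each batch of size $B_r$ starts with idle workers and takes $t(B_r)$ seconds. We start only the jobs that return by then. By (F1),
$$t(B_r)\le32\,t\big(16^{1-2^r}S\big)+1024\,t(4^{\kappa-r}),\qquad t(4^{\kappa-r})\le2^{1-r}K\Gamma.$$
Summing over $0\le r\le\bar r$ gives $O(\Psi+K\Gamma)$, and $\Gamma\le\Lambda$. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 5.4

(a) For $1\le m\le n$, we have $N(\lceil m\rceil^\alpha)\ge m$. Also
$$N(s)\le s\sum_{i\le s^{1/\alpha}}i^{-\alpha}\le\frac{s^{1/\alpha}}{1-\alpha}.$$
Hence $t(m)=\Theta(m^\alpha)$ in this range. It follows that $\gamma_j=\Theta(2^{(2\alpha-1)j})$ for $j\le\kappa$, and that $\Psi=O(S^\alpha+\log\log K)$.

For $\alpha\ne1/2$, both $K\Gamma$ and $K\Lambda$ are $\Theta(K+K^{2\alpha})$, and $K^{2\alpha}\le S^\alpha$. For $\alpha=1/2$, we have $\Lambda=\Theta(\sqrt{\log K})$. Theorems 4.1 and 5.3 give the claims.

(b) Here $t(m)=\min\{\lceil m\rceil,K\}$ for $m\le4K^2$. So $\gamma_j=\min\{2^j,K/2^j\}$ for $j\le\kappa$, and both $\Gamma$ and $\Lambda$ are $\Theta(\sqrt K)$. Also $\Psi=O(K\log\log K)$. The same two theorems apply. ∎

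### C.2 Proof of Corollary 6.2

Here $t(m)=\min\{\lceil m/K\rceil,K\}$ for $m\le S$. So $\gamma_j\le2^{-j}+2^j/K$, which gives $\Lambda=O(1)$. Also $\Psi=O(K\log\log K)$. Theorem 5.3 gives $\mathfrak m_2=O(K\log\log K)$.

The inequality $S\ge K^4$ is equivalent to $\sigma\ge LR$, and $t(K^2)=K$. Theorem 4.2 therefore gives $\mathfrak m_\infty=\Omega(K\log\log K)$.

Since $S/K^5\ge K^2$, Theorem 6.1 gives $\mathfrak m_1=\Omega(K^2)$.

For the matching upper bound, note that the variance on $Q$ is at most $2\sigma^2+8L^2R^2\le10\sigma^2$. After $H$ steps with batch size $b$, projected accelerated SGD has expected error $O(LR^2/H^2+\sigma R/\sqrt{bH})$ (Lan, 2012). So $H=O(K)$ steps with $b=\lceil S/K\rceil$ suffice, and each step takes at most $K$ seconds. ∎
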